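# Optimal Scale Free Design of Passive Mass Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well passive links can limit the force caused by moving one point of a mass network, when one design must work in every connected subnetwork of a given graph. The movable point is attached by a single link, each link has static stiffness at least one, and the masses share an unknown value in $[1/2,1]$. Let $\tau$ be the time a random walk takes to reach the movable point from the first mass. If all links have the same, possibly irrational, impedance, the optimal $\mathscr H_\infty$ gain is $\pi^{-1}\mathbb E\log(1+\tau)$, up to an error logarithmic in this quantity. If the links may differ, it is the weak $L^1$ norm of $\log(1+\tau)$, up to absolute constant factors. In particular, on the infinite planar lattice a bounded gain is achievable with unequal passive links but not with identical ones. In three dimensions no passive design achieves it.

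## I. Introduction

This paper concerns the best performance available to a scale free design. Let $G$ be a connected, locally finite, simple graph, finite or infinite. Vertex $0$ is a movable point whose only neighbour is vertex $1$. The other vertices carry a mass $m$, and each link $e$ has a mechanical impedance $Z_e(s)$ and stiffness $k_e(s)=s/Z_e(s)$.

A *subnetwork* is a finite connected induced subgraph $S$ containing $0$ and $1$. Its response to $x_0=1$ solves
$$
ms^2x_i+\sum_{l\in S,\ l\sim i}k_{il}(s)(x_i-x_l)=0,\qquad i\in S\setminus\{0\}. \tag{1}
$$
The first intermass displacement and the force at the movable point are
$$
F_{S,m}(s)=1-x_1,\qquad D_{S,m}(s)=k_{01}(s)F_{S,m}(s).
$$
A design is *admissible* if every $Z_e\not\equiv0$ is positive real, rational or not, and $k_e(0+)\ge1$. The second condition prevents the network from being decoupled by making it soft. Its *gain* is
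$$
\sup_{S}\ \sup_{1/2\le m\le1}\|D_{S,m}\|_\infty. \tag{2}
$$
Let $\gamma_{\rm id}(G)$ be the infimum of (2) over admissible designs with identical links, and $\gamma_{\rm het}(G)$ the infimum over all admissible designs. We show that
$$
\gamma_{\rm id}=\frac{\Lambda}{\pi}+O(\log(\Lambda+2)),\qquad \gamma_{\rm het}\asymp W,
$$
with constants independent of $G$. Here $\Lambda$ is, to within one, the mean of $\log(1+\tau)$, and $W$ is comparable to its weak $L^1$ norm. We also give versions for $F_{S,m}$ when the stiffness is bounded above.

These formulas separate the limitations of a topology from those of a particular controller. They show whether a building or formation can be extended indefinitely without retuning, and what is gained by letting a link depend on its location. The difficulty comes entirely from the scale free requirement: if $S$ is known in advance, a gain of 11 is always achievable (Section III-B).

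The closest earlier results concern chains. Seiler, Pant and Hedrick [4] proved that the gain to the vector of all spacing errors is unbounded under symmetric bidirectional control. Yamamoto and Smith [2] showed that the individual gains can nevertheless be bounded. Pates and Yamamoto [1] gave an explicit bound on the first intermass displacement and posed the scale free design problem adapted here. In [3] they obtained a lower bound and a Bode-type integral for chains. Dimension-dependent limits are known for variance measures on lattices [5], [6]. Those measures improve with dimension, whereas ours deteriorates. That unequal gains can help a platoon was shown, for the stability margin, in [7].

We build on Bode's phase area relation and his idea of spreading phase lead over all possible crossover frequencies [8]. A passive link has a limited amount of damping to distribute over logarithmic frequency, and the task is to find how much each frequency requires. The main new step is Lemma 2, which finds, inside an arbitrary graph, a subnetwork tuned to a prescribed frequency.

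## Notation

$\|\cdot\|_\infty$ is the supremum norm on the open right half plane. For a function $y$ on the vertices, $\nabla_ey$ is its difference across $e$, with a fixed orientation, and $\mathcal E(y)=\sum_e|\nabla_ey|^2$. Vertex sums, the Euclidean norm $\|y\|$ and the size $|S|$ omit vertex $0$. For functions on $S$, all sums are restricted to $S$. The *flux of $y$ at level $t$* is the sum of $y_i-y_l$ over links with $y_i>t\ge y_l$. A *Pick function* is analytic, with nonnegative imaginary part, in the upper half plane.

## II. Results

For $\lambda>0$ define
$$
\varphi(\lambda)=\min_{u_0=1}\big\{\mathcal E(u)+\lambda\|u\|^2\big\}, \tag{3}
$$
where $u$ ranges over real functions on $G$, and set
$$
\Lambda=\int_0^1\varphi(\lambda)\frac{d\lambda}{\lambda},\qquad W=\sup_{0<\lambda<1}\varphi(\lambda)\log\frac1\lambda .
$$

**Theorem 1.** *The gain $\gamma_{\rm id}$ is finite if and only if $\Lambda$ is finite. In that case, for an absolute constant $C$,*
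$$
|\pi\gamma_{\rm id}-\Lambda|\le C\log(\Lambda+2).
$$
*For $\rho>1$, let $\gamma_\rho$ be the infimum of $\sup_{S,m}\|F_{S,m}\|_\infty$ over admissible designs with identical links and $\|k\|_\infty\le\rho$. Then $\gamma_\rho$ is finite if and only if $\Lambda$ is finite, and in that case*
$$
|\pi\gamma_\rho\log\rho-\Lambda|\le C_\rho\log(\Lambda+2),
$$
*where $C_\rho$ depends only on $\rho$. Both statements also hold if the mass is fixed at $m=1$.*

**Theorem 2.** *For every $G$,*
$$
10^{-4}\,W\le\gamma_{\rm het}\le2400\,W+114 .
$$
*If $W<\infty$, the upper bound is met by spring–damper links of degree at most $160W+3$, with $1\le|k_e(s)|\le3$ in the right half plane.*

The upper bound in Theorem 2 therefore also applies to $F_{S,m}$. The lower bound, divided by $\rho$, applies to $F_{S,m}$ whenever $\|k_{01}\|_\infty\le\rho$.

### A. Standard facts

The function $\varphi$ is nondecreasing, and $\lambda/(1+\lambda)\le\varphi(\lambda)\le1$. The minimiser in (3) satisfies $0\le u\le1$, $\varphi=1-u_1$, and $\sum_{l\sim i}(u_i-u_l)=-\lambda u_i$ for $i\ne0$. Summing these equations over the finite set $\{u\ge1-t\}$, for $0\le t<1$, shows that
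$$
\text{the flux of }1-u\text{ at every level is at most }\varphi(\lambda). \tag{4}
$$
The functions $\varphi$ of the balls around $0$ increase to that of $G$, by Fatou's lemma applied to a pointwise limit of minimisers. It therefore suffices to prove the lower bounds for finite $G$.

The random walk serves only to interpret $\Lambda$ and $W$ (see [9] for background). Let it start at $1$ and jump along each link at unit rate. Let $\tau$ be its hitting time of $0$, infinite if it never arrives. Then $\varphi(\lambda)=\mathbb E(1-e^{-\lambda\tau})$, which gives $0\le\Lambda-\mathbb E\log(1+\tau)\le1$ and $W\asymp\sup_t\mathbb P(\tau>t)\log(1+t)$.

A Pick function has the representation [10]
$$
f(z)=\alpha+\beta z+\int\Big(\frac1{t-z}-\frac t{1+t^2}\Big)d\sigma(t),\qquad \alpha\in\mathbb R,\ \beta\ge0,\ \sigma\ge0 .
$$
It has finite nontangential limits almost everywhere, and $\pi\,d\sigma\ge\operatorname{Im}f(t+j0)\,dt$. If $f$ is analytic and real near a real point $z_0$, Cauchy–Schwarz in this representation gives Julia's inequality,
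$$
|f(z)-f(z_0)|\le f'(z_0)\,|z-z_0|^2/\operatorname{Im}z. \tag{5}
$$
If $f$ is analytic and real on $(0,\infty)$, the representation gives Bode's relation in the form
$$
\int_0^\infty\operatorname{Im}f(-\lambda+j0)\frac{d\lambda}\lambda\le\pi\big(f(+\infty)-f(0+)\big). \tag{6}
$$

A positive real function satisfies $|\arg Z(s)|\le|\arg s|$. So in an admissible design $\kappa_e(z)=k_e(\sqrt z)$ is a Pick function, nondecreasing and at least $1$ on $(0,\infty)$. For $S=\{0,1\}$ and $m=1$ we have $1/D=1/\kappa_{01}(z)+1/z$. Letting $z\to\infty$ shows that a design of gain $\gamma$ satisfies
$$
1\le\kappa_{01}(z)\le\gamma\qquad(z>0). \tag{7}
$$
Finally, summation by parts in (1) gives, for every $y$ with $y_0=1$,
$$
D_{S,m}=\sum_ek_e\nabla_ex\,\nabla_ey+ms^2\sum_ix_iy_i. \tag{8}
$$

### B. Four lemmas

The first lemma bounds the response of all subnetworks at once. The rotation in its proof is familiar from bounds on complex conductivities [12].

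**Lemma 1.** *Let $\omega>0$ and $\theta>0$. Suppose $\theta_e=\arg k_e(j\omega)\in[\theta,\pi/2]$ for all $e$, and put $b_e=-\operatorname{Im}(1/k_e)=\sin\theta_e/|k_e|$. For all $S$, $m\in[1/2,1]$, $\epsilon\in(0,1)$ and real $u$ on $G$ with $u_0=1$,*
$$
|D_{S,m}(j\omega)|\le\frac1{1-\epsilon}\sum_e\frac{(\nabla_eu)^2}{b_e}+\frac{\omega^2\|u\|^2}{\epsilon\sin\theta}, \tag{9}
$$
$$
|F_{S,m}(j\omega)|\le2+\frac{2|k_{01}|}{\omega^2\sin\theta}. \tag{10}
$$

*Proof.* Taking $y=\bar x$ in (8) gives, for $0<\psi\le\theta$,
$$
|D|\ge\operatorname{Im}(e^{-j\psi}D)=\sum_e|k_e|\sin(\theta_e-\psi)|\nabla_ex|^2+m\omega^2\sin\psi\,\|x\|^2 .
$$
The same identity with $x_0=0$ shows that (1) is uniquely solvable. Taking $y=u$ in (8) and applying Cauchy–Schwarz with $\psi=\epsilon\theta$ gives
$$
|D|^2\le|D|\Big(\sum_e\frac{|k_e|(\nabla_eu)^2}{\sin(\theta_e-\psi)}+\frac{m\omega^2\|u\|^2}{\sin\psi}\Big).
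$$
Concavity of the sine yields (9).

With $\psi=\theta$ we obtain $|x_1|^2\le2|k_{01}||F|/(\omega^2\sin\theta)$. Hence $|F|\le1+|x_1|\le1+|F|/2+|k_{01}|/(\omega^2\sin\theta)$, which is (10). ∎

The stiffnesses constructed in Sections II-C and II-D are continuous and nonzero on the closed right half plane, including $\infty$. Their arguments lie in $[0,\pi/2]$ in the first quadrant and are positive on the positive imaginary axis. Thus $Z_e$ is positive real and (1) is nonsingular throughout the closed half plane. By the maximum principle, bounds for $\omega>0$ are then bounds on the $\mathscr H_\infty$ norm.

For the next three lemmas let $G$ be finite, and fix real weights $a_e\ge1$ and numbers $T\ge8$ and $0<\lambda\le T^{-4}$. Let $L_S$ be the weighted Laplacian of $S$, grounded at $0$. Define
$$
P(S)=\inf_{y_0=1}\Big\{\sum_{e\subset S}a_e(\nabla_ey)^2+\lambda\sum_{i\in S}(T^2-y_i^2)\Big\}. \tag{11}
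$$
Call $S$ *subcritical* if $L_S-\lambda I$ is positive definite. The subnetwork $\{0,1\}$ is subcritical. If $S$ is not subcritical, adding large multiples of the positive first eigenvector to $y=\mathbf1$ shows that $P(S)=-\infty$.

If $S$ is subcritical, $(L_S-\lambda I)^{-1}$ has nonnegative entries. The infimum is then attained at $x=\mathbf1+\lambda(L_S-\lambda I)^{-1}\mathbf1\ge\mathbf 1$, which solves (1) with $k_e=a_e$ and $ms^2=-\lambda$. The corresponding force is $-J$, where
$$
J=\lambda\sum_ix_i,\qquad P(S)=\lambda T^2|S|-J .
$$

**Lemma 2.** *Let $S$ maximise $P$. Then $x_i\le T+2$ on $S$, and $x_i\ge T-2$ at every vertex of $S$ that has a neighbour outside $S$.*

*Proof.* We first bound the Green function, and then compare $S$ with subnetworks having one mass more or one mass fewer.

On any subcritical subnetwork, let $f\ge0$ and $g=(L_S-\lambda I)^{-1}f$, with $g_0=0$. Put $Q=\sum_i(f_i+\lambda g_i)=\langle f,x\rangle$. Summing $L_Sg=f+\lambda g\ge0$ over a set $\{g>t\}$ shows that $|\nabla_eg|\le Q$ on every link. Following a path from a maximum of $g$ to $0$ therefore gives $2Q\sum_ig_i\ge(\max g)^2$. Since $\lambda\sum_ig_i\le Q$,
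$$
\max g\le Q\sqrt{2/\lambda}. \tag{12}
$$

Let $i\in S$ have a neighbour $v\notin S$, and assume $x_i\le T$. By (12), $\eta=[(L_S-\lambda I)^{-1}]_{ii}$ satisfies $\lambda\eta\le\sqrt2/T$. In (11) for $S\cup\{v\}$, discard all links at $v$ except $\{i,v\}$, and lower its weight to $1$. Minimising first over $y_v$, and then over the other variables with $y_i=x_i+t$, gives
$$
\begin{aligned}
P(S\cup\{v\})-P(S)&\ge\lambda T^2+\inf_t\Big\{\frac{t^2}\eta-\frac{\lambda(x_i+t)^2}{1-\lambda}\Big\}\\
&=\lambda T^2-\frac{\lambda x_i^2}{1-\lambda-\lambda\eta}.
\end{aligned}
$$
The left side is nonpositive, and $\lambda+\lambda\eta\le2/T$. So $x_i^2\ge T^2(1-2/T)\ge(T-2)^2$.

Now let $x$ attain its maximum at $v$, and assume $x_v\ge T$. A single mass has $x_1\le2$, so $|S|\ge2$. By (1), every mass has a neighbour with smaller $x$, and hence a strictly descending path to $0$. It follows that $v\ne1$ and that $S'=S\setminus\{v\}$ is a subnetwork.

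Put $f_l=a_{vl}(x_v-x_l)\ge0$ at neighbours $l$ of $v$, and $f_l=0$ elsewhere. Then $\sum_lf_l=\lambda x_v$, so $x_l\ge(1-\lambda)x_v$ at these neighbours. On $S'$,
$$
(L_{S'}-\lambda I)x=f+a_{01}e_1,
$$
where $e_1$ is the unit vector at vertex $1$. Pairing with the positive first eigenvector shows that $S'$ is subcritical. Its response $x'$ satisfies $x=x'+g$ with $g=(L_{S'}-\lambda I)^{-1}f$.

The associated $Q=\langle f,x'\rangle$ equals $\lambda x_v+\lambda\sum_lg_l=J-J'$. Maximality of $P(S)$ gives $Q\le\lambda T^2$, and then (12) gives $\max g\le\sqrt2$. Therefore
$$
\lambda T^2\ge\langle f,x-g\rangle\ge\lambda x_v\big((1-\lambda)x_v-\sqrt2\big)\ge\lambda x_v^2(1-2/T).
$$
Since $T\ge8$, this implies $x_v\le T+2$. ∎

From now on $S$, $x$ and $J$ refer to a maximiser. Define
$$
q_i=\frac{(T-2-x_i)_+}{T-3}\quad(i\in S),\qquad q_i=0\quad(i\notin S). \tag{13}
$$
Then $q_0=1$, and by Lemma 2 only links within $S$ contribute to $\mathcal E(q)$.

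**Lemma 3.** *If all $a_e=1$, then for $0<t\le\lambda$ and $0<\epsilon<1$,*
$$
J\ge(T-3)\big(\varphi(\epsilon t)-8\epsilon\varphi(t)\big).
$$

*Proof.* By (13) and summation by parts,
$$
(T-3)\mathcal E(q)\le-\sum_{e\subset S}\nabla_eq\,\nabla_ex=\lambda\sum_{i\in S}(1-q_i)x_i\le J .
$$
Let $u$ attain $\varphi(t)$. The function $(q-u)_+$ vanishes at $0$ and outside $S$, so subcriticality gives $t\|(q-u)_+\|^2\le2\mathcal E(q)+2\mathcal E(u)$. As $0\le q\le u+(q-u)_+$, it follows that $t\|q\|^2\le4\mathcal E(q)+4\varphi(t)$. Using $q$ in (3),
$$
\varphi(\epsilon t)\le(1+4\epsilon)\mathcal E(q)+4\epsilon\varphi(t).
$$
Since $\varphi(\epsilon t)\le\varphi(t)$, this implies $\mathcal E(q)\ge\varphi(\epsilon t)-8\epsilon\varphi(t)$. ∎

**Lemma 4.** *Let $f_e$ be Pick functions, analytic and real near a real point $z_0$, with $f_e(z_0)=a_e$. Let $\Delta(z)$ be the force obtained from (1) on $S$ with $k_e=f_e(z)$ and with $ms^2$ held at $-\lambda$. Then $\Delta$ is a Pick function without zeros, and*
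$$
\frac1{|\Delta(z)|}\le\frac1J+\frac{|z-z_0|^2}{J^2\operatorname{Im}z}\sum_ef_e'(z_0)(\nabla_ex)^2 .
$$

*Proof.* The determinant of the equations is nonzero at $z_0$, so $\Delta$ is meromorphic. Using the conjugate of the solution in (8) shows that $\operatorname{Im}\Delta\ge0$. As $\Delta(z_0)=-J\ne0$, the open mapping theorem excludes poles and zeros in the upper half plane. By (8), $\Delta$ is the stationary value of $\sum_ef_e(\nabla_ey)^2-\lambda\sum_iy_i^2$, so $\Delta'(z_0)=\sum_ef_e'(z_0)(\nabla_ex)^2$. Now apply (5) to $-1/\Delta$. ∎

### C. Proof of Theorem 1

We first prove the lower bounds, using only $m=1$. We then construct designs that match them for all $m\in[1/2,1]$.

*Stage 1: lower bounds.* Let $G$ be finite, and let a design with identical links achieve the value $\gamma<\infty$ in either problem. In the force problem put $\rho=\gamma$. In both cases $\gamma\ge1$, by (7) or because $F(\infty)=1$, and $c=1/\kappa$ maps $(0,\infty)$ into $[1/\rho,1]$.

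Write $c(-\lambda+j0)=a-jb$ and $\theta=\arg\kappa(-\lambda+j0)$. Applying (6) to $-c$ and to $\log\kappa$ gives
$$
\int_0^\infty b\,\frac{d\lambda}\lambda\le\pi,\qquad\int_0^\infty\theta\,\frac{d\lambda}\lambda\le\pi\log\rho. \tag{14}
$$
Let $X$ be the set of $\lambda$ for which $a\notin[1/(2\rho),2]$. There the Pick function $\log\frac{2-c}{c-1/(2\rho)}$ has imaginary part at least $\pi/2$. By (6),
$$
\int_X\frac{d\lambda}\lambda\le2\log(4\rho). \tag{15}
$$

Let $\lambda\notin X$ with $\lambda\le\lambda_1=\frac12(8\gamma)^{-4}$. Apply Lemma 2 with unit weights, with $a\lambda$ in place of $\lambda$, and with $T=(a\lambda)^{-1/4}\ge8$. Then $\mathcal E(x)=a\lambda\sum_ix_i(x_i-1)\le(T+2)J$.

In Lemma 4 take $f_e(z)=-1/z$, $z_0=-1$ and $z=-1+jb/a$. Then $\Delta(z)=aD$, where $D=D_{S,1}(j\sqrt\lambda)$. Hence
$$
|D|\big(a+(T+2)b\big)\ge J .
$$
This also holds when $b=0$, since then $aD=-J$. Lemma 3 with $t=\lambda/(2\rho)$ now gives
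$$
b|D|\ge\varphi\Big(\frac{\epsilon\lambda}{2\rho}\Big)-8\epsilon\varphi\Big(\frac\lambda{2\rho}\Big)-\frac{5+a|D|}T. \tag{16}
$$

In the force problem, $b|D|\le\gamma b$ and $a|D|\le2\gamma$. In the displacement problem, $|D|=|F|/|c|$, so $b|D|\le\gamma\theta$ and $a|D|\le\gamma$. In both cases the last term of (16) is at most $7\gamma(2\lambda)^{1/4}$.

Integrate (16) against $d\lambda/\lambda$ over $(0,\lambda_1)\setminus X$, using (14), (15) and $\varphi\le1$. With $Y=\pi\gamma$ or $Y=\pi\gamma\log\rho$ respectively,
$$
Y\ge(1-8\epsilon)\Lambda-\log\frac{2\rho}{\epsilon\lambda_1}-2\log(4\rho)-4 .
$$
Take $\epsilon=1/(\Lambda+2)$. If $Y\ge\Lambda$ there is nothing to prove. Otherwise $\gamma$ is at most a constant times $\Lambda$, and the right side is $\Lambda-O(\log(\Lambda+2))$. The constants are absolute in the force problem and depend only on $\rho$ in the displacement problem.

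*Stage 2: designs.* Let $\Lambda<\infty$, put $\epsilon=1/(\Lambda+20)$, and define
$$
\Phi(s)=\frac2\pi\int_0^{\epsilon^{-2}}\varphi\Big(\frac{p^2}{\epsilon^3}\Big)\frac{dp}{s+p}. \tag{17}
$$
Then $\pi\Phi(0)\le\Lambda+7\log(1/\epsilon)$. In the closed right half plane, $\Phi$ is continuous, $\operatorname{Re}\Phi\ge0$ and $|\Phi|\le\Phi(0)$. In the first quadrant, $0\le-\operatorname{Im}\Phi\le1$.

Let $\beta(\omega)=-\operatorname{Im}\Phi(j\omega)$. Restricting the integral to $[\epsilon\omega,\omega/\epsilon]$ gives the first of the bounds
$$
\beta(\omega)\ge(1-2\epsilon)\varphi(\omega^2/\epsilon)\quad(\omega\le1/\epsilon),\qquad\omega^2\beta(\omega)\ge\frac1{2\epsilon^2}\quad(\omega\ge1/\epsilon). \tag{18}
$$
The second follows because $\omega\beta(\omega)$ is increasing. For identical links with $|k|\ge1$, minimising (9) over $u$ gives
$$
|D_{S,m}(j\omega)|\le\frac{\varphi(\omega^2/\epsilon)}{(1-\epsilon)b}. \tag{19}
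$$

For the force problem take
$$
k(s)=\frac\Gamma{4+\Phi(s)},\qquad\Gamma=4+\Phi(0)\le1/\epsilon .
$$
Then $k(0)=1$, $1\le|k|\le\Gamma/4$ and $b=\beta/\Gamma$. For $\omega\le1/\epsilon$, (18) and (19) give $|D|\le\Gamma/(1-3\epsilon)\le\Gamma+4$. For $\omega\ge1/\epsilon$, (10) gives
$$
|D|\le2|k|\Big(1+\frac1{\omega^2b}\Big)\le\frac\Gamma2(1+2\Gamma\epsilon^2)\le\Gamma .
$$
Thus $\pi\gamma_{\rm id}\le\Lambda+7\log(\Lambda+20)+8\pi$.

For the displacement problem take
$$
k(s)=\exp\big(\alpha(\Phi(0)-\Phi(s))\big),\qquad\alpha=\frac{\log\rho}{\Phi(0)+\log\rho}\le1 .
$$
Then $k(0)=1$, $1\le|k|\le\rho$, and $\sin\theta=\sin(\alpha\beta)\ge\beta\sin\alpha$. By (10), (18) and (19),
$$
\|F_{S,m}\|_\infty\le\max\Big\{\frac1{(1-3\epsilon)\sin\alpha},\ 2+\frac{4\rho\epsilon^2}{\sin\alpha}\Big\}.
$$
Now $1/\sin\alpha\le1/\alpha+1$, and $\epsilon/\alpha$ is bounded in terms of $\rho$. So the maximum is at most $\Phi(0)/\log\rho$ plus a constant depending only on $\rho$. ∎

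### D. Proof of Theorem 2

For the lower bound we show that the compliance of the tuned network must fall at a rate of order $1/\gamma$ in logarithmic frequency. For the upper bound we assign each octave of frequency to its own layer of links.

*Stage 1: lower bound.* Let $G$ be finite, and let an admissible design have gain $\gamma<\infty$. We must show that $\ell\varphi(e^{-\ell})\le10^4\gamma$ for all $\ell>0$. Since $\gamma\ge1$, we may assume $\ell\ge28$.

Fix $T=e^{\ell/8}\ge32$. For each $\lambda\in[e^{-\ell},e^{-\ell/2}]$ apply Lemma 2 with $a_e=\kappa_e(\lambda)$. Write $P=P(\lambda)$ for the maximum of (11), and put
$$
R=\frac{T^2}P,\qquad A=\lambda\sum_e\kappa_e'(\lambda)(\nabla_ex)^2,\qquad B=\lambda\sum_i(T^2-x_i^2)_+ .
$$
Lemma 2 gives $J\le\lambda|S|T^2/2=(P+J)/2$. Thus $P\ge J>0$ and $\lambda|S|T^2\le2P$. Using Lemma 2 again,
$$
\lambda\sum_i(x_i^2-T^2)_+\le9P/T. \tag{20}
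$$

By (11) and (20), $\mathcal E(x)+B\le(1+9/T)P$. Using (13) in (3) gives $\varphi(\lambda)\le(\mathcal E(x)+B)/(T-3)^2\le2/R$. Setting $y_i=T$ at all masses in (11) gives $P\le\gamma T^2$, by (7). Hence
$$
1/\gamma\le R\le\bar R:=2/\varphi(e^{-\ell}). \tag{21}
$$

For fixed $S$, (11) is upper semicontinuous in $\lambda$, and analytic on the open set where it is finite. So $P$ is locally a maximum of finitely many analytic functions, and is locally Lipschitz. Differentiating (11) at its minimiser and using (20) gives, almost everywhere,
$$
\lambda P'\ge A+B-9P/T. \tag{22}
$$

Next apply Lemma 4 with $f_e=\kappa_e$ and $z_0=\lambda$. The determinant in that lemma is analytic and not identically zero. By Privalov's uniqueness theorem [11], its nontangential limits vanish only on a null set. Hence for almost every $t\in[\lambda,2\lambda]$,
$$
\Delta(-t+j0)=D_{S,\lambda/t}(j\sqrt t),
$$
and this has modulus at most $\gamma$.

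The function $\operatorname{Re}\sqrt{j/\Delta}$ is positive and harmonic, and lies between $|2\Delta|^{-1/2}$ and $|\Delta|^{-1/2}$. It dominates the Poisson integral of its boundary values. The interval $[-2\lambda,-\lambda]$ has harmonic measure $1/2$ at $z=(-3+j)\lambda/2$, so $|\Delta(z)|\le8\gamma$. Lemma 4 at this point gives
$$
\frac1{8\gamma}\le\frac1J+\frac{13A}{J^2}. \tag{23}
$$

We claim that
$$
\frac{T^2(A+B)}{P^2}\ge\frac1{416\gamma}-\frac RT. \tag{24}
$$
If $B\ge P/2$, the left side is at least $R/2\ge1/(2\gamma)$. Otherwise, the inequality $Tx_i\ge\min(T^2,x_i^2)$ gives $TJ\ge P-B\ge P/2$. Substituting this in (23) gives (24).

Combining (21), (22) and (24),
$$
-\lambda R'\ge\frac1{416\gamma}-\frac{10\bar R}T .
$$
Integrating against $d\lambda/\lambda$ over $[e^{-\ell},e^{-\ell/2}]$ yields
$$
\frac\ell{832\gamma}\le(1+5\ell e^{-\ell/8})\bar R\le6\bar R .
$$
Thus $\ell\varphi(e^{-\ell})\le9984\gamma$.

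*Stage 2: design.* Let $W<\infty$. For $r=0,1,\dots$ put $\ell_r=4^r$ and $\lambda_r=2^{-\ell_r/16}$. Let $u^r$ attain $\varphi_r=\varphi(\lambda_r)$, and put $w^r=1-u^r$. Then $\varphi_r\le\min(1,24W/\ell_r)$. Define
$$
U_i=\max_r\ \ell_r(w_i^r)^2 .
$$
By (4), $|\nabla_ew^r|\le\varphi_r$. The terms therefore tend to zero at each vertex, and the maximum exists. Also $U_0=0$.

We first bound the flux of $U$. Suppose a link has $U_i>t\ge U_l$, and let $r$ attain $U_i$. Then $\ell_r>t$ and $w_i^r>\sqrt{t/\ell_r}\ge w_l^r$. So
$$
U_i-U_l\le(w_i^r-w_l^r)\big(2\sqrt{\ell_rt}+\ell_r\varphi_r\big).
$$
By (4), the flux of $U$ at level $t$ is at most
$$
\sum_{\ell_r>t}2\varphi_r\sqrt{\ell_rt}+\sum_r\min\Big\{\ell_r,\frac{(24W)^2}{\ell_r}\Big\}\le96W+64W=160W. \tag{25}
$$

For $n=0,1,\dots$ let $y^n=\min\{1,(n+1-U)_+\}$, so that $y^n_0=1$. Choose $r$ with $4(n+1)\le\ell_r<16(n+1)$. Wherever $y^n>0$ we have $u^r>1/2$, so
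$$
\|y^n\|^2\le4\|u^r\|^2\le4/\lambda_r\le2^{n+3}.
$$
For $e=\{i,l\}$, the number $|\nabla_ey^n|$ is the length of the part of $[n,n+1]$ lying between $U_l$ and $U_i$. Put $p_{e,n}=|\nabla_ey^n|/|\nabla_eU|$, reading $0/0$ as $0$ here and below. Then $\sum_np_{e,n}\le1$. Integrating (25) over $t\in[n,n+1]$ gives
$$
\sum_e\frac{(\nabla_ey^n)^2}{p_{e,n}}=\sum_e|\nabla_ey^n||\nabla_eU|\le160W .
$$

The design is
$$
\frac1{k_e(s)}=\frac13\Big(1+\frac1{s+1}+\sum_n\frac{p_{e,n}}{2^ns+1}\Big). \tag{26}
$$
This is a spring in series with parallel spring–damper pairs, and $1\le|k_e|\le3$. By (25), $|\nabla_eU|\le160W$, so the degree is at most $160W+3$.

For $2^{-n-1}<\omega\le2^{-n}$ we have $b_e\ge2p_{e,n}/15$ and $\sin\theta_e\ge b_e\ge\omega/6$. Then (9), with $u=y^n$ and $\epsilon=1/2$, gives
$$
|D_{S,m}(j\omega)|\le15\cdot160W+12\omega\,2^{n+3}\le2400W+96 .
$$
For $\omega\ge1$ we have $\omega^2\sin\theta_e\ge1/6$, and (10) gives $|D_{S,m}(j\omega)|\le114$. ∎

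## III. Discussion

### A. Which lattices admit a scale free design?

Attach the movable point to one vertex of the torus $(\mathbb Z/n\mathbb Z)^d$, which has $N=n^d$ masses. Fourier transformation of (3) gives
$$
\frac1{\varphi(\lambda)}=1+\frac1N\sum_\xi\frac1{\lambda+2\sum_{r=1}^d(1-\cos\xi_r)},\qquad\xi\in\tfrac{2\pi}n\{0,\dots,n-1\}^d .
$$
For $d=1$, $\varphi=O(\sqrt\lambda)$. For $1/N\le\lambda\le1$, the right side equals $\frac1{4\pi}\log\frac1\lambda+O(1)$ when $d=2$, and is bounded when $d\ge3$. For smaller $\lambda$ we use monotonicity and $\varphi\le N\lambda$. The theorems then give the following as $N\to\infty$.

| Dimension | Identical links | Unequal links |
|---|---|---|
| $d=1$ | $\Theta(1)$ | $\Theta(1)$ |
| $d=2$ | $(4+o(1))\log\log N$ | $\Theta(1)$ |
| $d\ge3$ | $\Theta(\log N)$ | $\Theta(\log N)$ |

Likewise $\mathbb Z^2$ has $\Lambda=\infty$ and $W<\infty$, while $\mathbb Z^d$ has $W=\infty$ for $d\ge3$.

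These examples are extreme. On any graph with $N\ge3$ masses, $\varphi\le\min(1,N\lambda)$ implies
$$
W\le\Lambda\le\min\{1+\log N,\ 2+W\log\log N\}.
$$
So the optimal gain is always $O(\log N)$, and insisting on identical links costs at most a factor $O(1+\log\log N)$.

On $\mathbb Z^2$, proportional-derivative links already keep $F_{S,m}$ bounded. Take $k_e(s)=1+r_e^2s$, where $r_e$ is one plus the distance from vertex $1$ to $e$. For $\omega\le1$ put $r=\lceil\omega^{-1/2}\rceil$. Let $u$ equal $1$ up to distance $r$ and fall linearly to $0$ at distance $2r$. On the $O(r^2)$ links where $u$ varies, $|\nabla_eu|=1/r$ and $b_e\ge1/17$. With $\theta=\arctan\omega$, both terms in (9) are bounded. For $\omega\ge1$, (10) gives $|F_{S,m}|\le6$.

### B. How much of the gain is due to the scale free requirement?

All of its growth is.

**Proposition 1.** *For each subnetwork $S$ there is an admissible design with identical spring–damper links such that $\|D_{S,m}\|_\infty\le11$ for all $m\in[1/2,1]$.*

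*Proof.* Let the unweighted $L_S$ have eigenvalues $t_n$ and orthonormal eigenvectors $v^n$. Put $\nu_n=(v_1^n)^2/t_n$. Since $L_S\mathbf1=e_1$, we have $\sum_n\nu_n=1$. With $c=1/k$, diagonalising (1) gives
$$
D_{S,m}(j\omega)=\sum_n\frac{\nu_n}{c(j\omega)-t_n/(m\omega^2)} .
$$
Choose $c(s)=\frac12+\frac12\sum_n\nu_n\sqrt{t_n}/(s+\sqrt{t_n})$, so that $\operatorname{Re}c\in[1/2,1]$. The terms with $t_n/(m\omega^2)\notin[1/4,5/4]$ contribute at most $4$. The others have $\omega\sqrt{t_n}/(\omega^2+t_n)\ge0.3$. Their total weight is therefore at most $|\operatorname{Im}c|/0.15$, and they contribute less than $7$. ∎

A known network has resonances of total weight one, so a bounded amount of damping suffices. Different subnetworks can place substantial weight in different octaves, and a scale free design must cover them all.

### C. Which assumptions matter?

Lemma 1, and hence every upper bound, remains valid with unequal masses in $[1/2,1]$. It also remains valid if links are deleted from $S$ without disconnecting it.

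The uncertainty in $m$ enters the lower bounds only in deriving (23). It is unnecessary for springs and dampers, whose stiffness $k_e(s)$ is itself a Pick function of $s$. In that case Lemma 4 with $z_0=\sqrt\lambda$ and $z=j\sqrt\lambda$ gives $1/\gamma\le1/J+4A/J^2$ for almost every $\lambda$, using only $m=1$.

We do not know whether the lower bound in Theorem 2 holds for an exactly known mass when inerters are allowed. We have not treated active links or the displacements of links other than the first, and the constants in Theorem 2 are not optimised.

## IV. Conclusion

For passive mass networks driven through one link, the optimal scale free gain is determined by the logarithm of a random walk hitting time. Its mean gives the gain for identical links, with the sharp leading constant $1/\pi$. Its weak $L^1$ norm gives the gain for unequal links, up to absolute factors. Explicit designs match both limits, and on lattices the critical dimension is two.
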